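\documentclass{amsart}
\usepackage{amsfonts,amssymb,esint}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{2}}

\begin{document}
\title[Sums of $p$-Dirichlet integrals]{On the failure of the Chipot--Evans theorem for sums of $p$-Dirichlet integrals and the optimal regularity of the minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the minimizers of
\[
J(u,\Omega)=\int_\Omega\sum_{\alpha=1}^m|\nabla u^\alpha|^p+G(x,u,\nabla u)\,dx
\]
are locally Lipschitz when the coupling $G$ is of lower order. For smooth $G=G(\nabla u)$ satisfying the Chipot--Evans condition, they are if $p\le2$. For every $p>2$ we construct an arbitrarily small Schwartz function $G(\nabla u)$, with any prescribed rate of decay, for which a minimizer has unbounded gradient. A second example has a strictly convex density. If $G$ is only $\beta$-H\"older continuous in the gradient, we show that the optimal modulus of continuity of the minimizers is $r|\log r|^{(2-\beta)/(p-\beta)}$.
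\end{abstract}

\maketitle

\section{Introduction}

We consider the integral functional
\begin{equation}\label{J}
J(u,\Omega)=\int_\Omega F_0(\nabla u)+G(x,u,\nabla u)\,dx,\qquad F_0(\xi)=\sum_{\alpha=1}^m|\xi^\alpha|^p .
\end{equation}
Here $\Omega\subset\R^n$ is open, $n\ge2$, $m\geq1$, $1<p<\infty$, and $\xi^\alpha$ are the rows of $\xi\in\R^{m\times n}$. A map $u\in W^{1,p}_{loc}(\Omega,\R^m)$ is a minimizer if $J(u,\Omega')\le J(u+\varphi,\Omega')$ for all open $\Omega'\Subset\Omega$ and $\varphi\in W_0^{1,p}(\Omega',\R^m)$.

If $G=0$, the components of a minimizer are $p$-harmonic and have locally bounded gradient. Granucci \cite{G1} proved that H\"older continuity survives the addition of a non-convex coupling $G$ which is H\"older continuous in $(u,\nabla u)$. We ask how much of the gradient bound survives. We use two hypotheses.

\begin{description}
\item[H.1] $G$ is a Carath\'eodory function, $G(\cdot,0,0)\in L^1_{loc}(\Omega)$, and
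\begin{align*}
|G(x,y_1,\xi_1)-G(x,y_2,\xi_2)|\le{}& L|y_1-y_2|^{\nu}(1+|\xi_1|+|\xi_2|)^{q_1}\\
&+L(1+|y_1|+|y_2|)^{q_2}|\xi_1-\xi_2|^\beta,
\end{align*}
where $0<\nu\le1$, $0\le\beta\le1$, $0\le q_1\le p-\nu$ and $0\le q_2\le p-\beta$.
\item[H.2] $G=G(\xi)$ is of class $C^2$ and $|D^2G(\xi)|=o(|\xi|^{p-2})$ as $|\xi|\to\infty$.
\end{description}

H.1 is the hypothesis of \cite{G1} with bounded coefficients, and without its restrictions involving $n$. H.2 is the condition of Chipot and Evans \cite{CE} and of Giaquinta and Modica \cite{GM}. Our main result is the following.

\begin{theorem}\label{T1}
\emph{(i)} Assume H.2. If $p\le2$, or $m=1$, or $G$ has compact support, then every minimizer of \eqref{J} is locally Lipschitz.

\emph{(ii)} If $p>2$, $n\ge3$ and $m\ge8$, there is a function $G$ satisfying both H.1 and H.2 for which \eqref{J} has a minimizer that is not locally Lipschitz.
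\end{theorem}

If $F_0(\xi)$ is replaced by $|\xi|^p$, then H.2 gives Lipschitz continuity for all $p,n,m$. So the splitting into components, which makes De Giorgi's method available in \cite{CFLM,G1}, is responsible for the loss of the gradient bound. The next theorem shows that no smallness or rate of decay, imposed on any number of derivatives of $G$, restores it.

\begin{theorem}\label{T2}
Let $p>2$, $n\ge3$, $m\ge9$, $k\in\mathbb N$, and let $\omega:[0,\infty)\to(0,\infty)$ be nonincreasing. There is $G\in C^\infty(\R^{m\times n})$ with
\[
|D^jG(\xi)|\le\omega(|\xi|)\quad(0\le j\le k),\qquad |D^jG(\xi)|\le C_j\,\omega(|\xi|)\quad(j>k),
\]
such that \eqref{J} has a minimizer $u\in W^{1,p}(B_1,\R^m)$ with $|\nabla u(x)|\to\infty$ as $x\to0$. It is the only minimizer with its boundary values.
\end{theorem}

The phenomenon is not caused by a lack of convexity.

\begin{theorem}\label{T3}
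Let $p>2$, $n\ge3$, $m\ge8$, and let $\omega$ be as above. There is $G\in C^\infty(\R^{m\times n})$ with $|D^jG(\xi)|\le\omega(|\xi|)$ for $j=0,1,2$, such that $F_0+G$ is strictly convex and \eqref{J} has a minimizer $u\in W^{1,p}(B_1,\R^m)$ with $|\nabla u(x)|\to\infty$ as $x\to0$.
\end{theorem}

Finally, we determine the regularity that H.1 does give.

\begin{theorem}\label{T4}
Let $1<p<\infty$, $0\le\beta\le1$ and $\gamma=\frac{p-\beta}{2-\beta}$.

\emph{(i)} If H.1 holds and $u$ is a minimizer of \eqref{J}, then $|\nabla u^\alpha|^\gamma\in BMO_{loc}(\Omega)$ for every $\alpha$. On every compact subset of $\Omega$,
\[
|u(x)-u(x')|\le C|x-x'|\,\bigl|\log|x-x'|\bigr|^{1/\gamma}\qquad\text{if }|x-x'|\le\tfrac12 .
\]

\emph{(ii)} If $n\ge3$ and $m\ge8$, there is $G=G(\xi)\ge0$ with $|G(\xi_1)-G(\xi_2)|\le L|\xi_1-\xi_2|^\beta$ and $F_0+G$ convex, and there is a minimizer $u$ in $B_1$ such that, for small $r$ and $|x|$,
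\[
|u(r,0,\dots,0)-u(0)|\ge C^{-1}r|\log r|^{1/\gamma},\qquad|\nabla u(x)|\ge C^{-1}\bigl|\log|x|\bigr|^{1/\gamma}.
\]
Hence neither conclusion of \emph{(i)} holds with a larger $\gamma$.
\end{theorem}

These results belong to two lines of work. Cupini, Focardi, Leonetti and Mascolo \cite{CFLM} proved H\"older continuity for the minimizers of
\[
\int_\Omega\sum_{\alpha=1}^mF_\alpha(x,\nabla u^\alpha)+G(x,\nabla u)\,dx
\]
with $G$ rank-one convex or polyconvex and of sufficiently low growth. Granucci allowed dependence on $u$ in \cite{G2}, and replaced convexity by H\"older continuity in \cite{G1}. These papers place each component in a De Giorgi class, which gives some positive H\"older exponent.

The second line concerns the functionals
\[
\int_\Omega|\nabla u|^p+G(\nabla u)\,dx .
\]
Under H.2 their minimizers are locally Lipschitz: see \cite{CE} for $p=2$, \cite{GM} for $p\ge2$, and Strong \cite[Section 6]{St} for all $p>1$. Weaker hypotheses are studied in \cite{DK,DKZ,St}, and \cite{St} is the closest work to ours. It proves that $|\nabla u|^{(p-2)/2}\nabla u\in BMO_{loc}$ when $G$ is bounded, which corresponds to $\beta=0$ in Theorem \ref{T4}(i), and that $\nabla u\in BMO_{loc}$ when $|DG|\le C(1+|\xi|)^{p-2}$. For $p=2$ it gives non-Lipschitz minimizers with a polyconvex density and bounded $G$, and with a smooth $G$ such that $|G|\le C\exp(-|\xi|)$. In the latter example $D^2G$ cannot tend to zero, by \cite{CE}, whereas in Theorem \ref{T2} all derivatives decay. Convex examples are left for future work in \cite{St}. Theorem \ref{T4}(ii) with $p=2$, $\beta=0$ supplies one, although we do not claim that it is smooth.

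Our positive results use the comparison method of \cite{CE,GM,St}. The examples combine two known maps. One is a radial map with slowly growing slope, as in \cite{DKZ,St}. The other is the one-homogeneous map of Hao, Leonardi and Ne\v cas \cite{HLN} and \v Sver\'ak and Yan \cite{SY}. The idea of prescribing a divergence-free stress and recovering the density from a quadratic separation inequality comes from \cite{SY} and from Mooney and Savin \cite{MS}.

The new mechanism is the following. For $p>2$, the Hessian of $F_0$ degenerates on the unbounded sets $\{\xi^\alpha=0\}$. An arbitrarily small $G$ can therefore force one component to have a tiny gradient pointing in the direction $x/|x|$. Through the coupling, this direction acts on the other components as a coefficient which is not Dini continuous at the origin. It increases their slope a little at every scale. We do not know the least $m\ge2$ for which this can happen, nor whether it can happen for $n=2$.

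\section{Preliminary results}

We use the symbol $F_0$ for matrices with any number of rows. Let $V(z)=|z|^{(p-2)/2}z$ for $z\in\R^n$. On matrices $V$ acts row by row, so that $|V(\xi)|^2=F_0(\xi)$. With constants depending on $n$ and $p$, we have (see \cite[Lemma 2.3]{St})
\begin{equation}\label{V}
|z|^p-|w|^p-p|w|^{p-2}w\cdot(z-w)\approx|V(z)-V(w)|^2\approx(|w|+|z-w|)^{p-2}|z-w|^2 .
\end{equation}
The mean of $g$ over $B_r$ is denoted by $(g)_r$.

\subsection{Lemmata}

The first lemma is known; see \cite{DSV} and \cite[Proposition 2.2]{St}.

\begin{lemma}\label{L1}
There are $C,\kappa_0>0$, depending on $n,p$, such that for every $p$-harmonic $h\in W^{1,p}(B_r)$ and $0<\vartheta\le\frac12$,
\begin{gather*}
\sup_{B_{r/2}}|\nabla h|^p\le C\fint_{B_r}|\nabla h|^p,\\
\fint_{B_{\vartheta r}}|V(\nabla h)-(V(\nabla h))_{\vartheta r}|^2\le C\vartheta^{2\kappa_0}\fint_{B_r}|V(\nabla h)-(V(\nabla h))_r|^2 .
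\end{gather*}
\end{lemma}

Let $u\in W^{1,p}(B_r)$ be scalar or vector valued. Let $h$ have $p$-harmonic components and the same boundary values as $u$. Define $P_r$, $e(r)$ and $\mathcal D$ by
\begin{gather*}
V(P_r)=(V(\nabla u))_r,\qquad e(r)^2=\fint_{B_r}|V(\nabla u)-V(P_r)|^2,\\
\mathcal D=\fint_{B_r}F_0(\nabla u)-F_0(\nabla h).
\end{gather*}
By \eqref{V} and the equation of $h$, and by H\"older's inequality,
\begin{equation}\label{D}
\mathcal D\approx\fint_{B_r}|V(\nabla u)-V(\nabla h)|^2,\qquad|V(P_{\vartheta r})-V(P_r)|\le\vartheta^{-n/2}e(r).
\end{equation}

\begin{lemma}\label{L2}
There are $\vartheta,\tau_0\in(0,\frac12)$ and $C$, depending on $n,p$, such that
\[
\mathcal D\le\tau_0\fint_{B_r}\bigl(|V(\nabla u)-V(P_r)|^2+|V(\nabla h)-V(P_r)|^2\bigr)+K^2,\qquad K\ge0,
\]
implies $e(\vartheta r)\le\frac12e(r)+CK$.
\end{lemma}

\begin{proof}
By \eqref{D}, $\mathcal D\le3\tau_0e(r)^2+C\tau_0\mathcal D+K^2$. Hence $\mathcal D\le6\tau_0e(r)^2+2K^2$ for small $\tau_0$. Lemma \ref{L1} and \eqref{D} give $e(\vartheta r)^2\le C\vartheta^{2\kappa_0}e(r)^2+C\vartheta^{-n}\mathcal D$. Choose first $\vartheta$ and then $\tau_0$.
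\end{proof}

\begin{lemma}\label{L3}
Let $0<\lambda<2$, and let $e_k\ge0$ and $M_k\ge1$ satisfy
\[
e_{k+1}\le\tfrac12e_k+C_0M_k^{1-\lambda},\qquad|M_{k+1}-M_k|\le C_0e_k,\qquad e_0+M_0\le C_0 .
\]
Then $e_k\le C(C_0,\lambda)M_k^{1-\lambda}$ for all $k$.
\end{lemma}

\begin{proof}
If $\lambda\ge1$, then $e_k$ is bounded, so $|M_{k+1}-M_k|\le C_1$. The numbers $y_k=e_k(M_k+2C_1)^{\lambda-1}$ satisfy $y_{k+1}\le\frac32(\frac12y_k+C)$, and so they are bounded.

If $\lambda<1$, choose $\tau\in(0,\frac12)$ with $\tau^{\lambda-1}<2$, and then $A$ with $A/2-C_0\ge\tau A$. Put $y_k=e_k(M_k+Ae_k)^{\lambda-1}$ and $\bar e=\frac12e_k+C_0M_k^{1-\lambda}$. The function $e\mapsto e(M_{k+1}+Ae)^{\lambda-1}$ is increasing, and $M_{k+1}+A\bar e\ge\tau(M_k+Ae_k)$. Hence $y_{k+1}\le\tau^{\lambda-1}(\frac12y_k+C_0)$, and $y_k$ is bounded. Thus $e_k\le C(M_k^{1-\lambda}+e_k^{1-\lambda})$, and we conclude by Young's inequality.
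\end{proof}

\begin{lemma}\label{L4}
Let $F$ be continuous with $p$-growth, $B$ a ball, $U\in W^{1,p}(B,\R^m)$, and let $\Sigma\in L^{p'}(B,\R^{m\times n})$ have divergence-free rows. If
\[
F(\xi)\ge F(\nabla U(x))+\Sigma(x)\cdot(\xi-\nabla U(x))
\]
for a.e.\ $x$ and all $\xi$, then $U$ minimizes $\int_BF(\nabla u)$ for its boundary values. If the inequality is strict for $\xi\ne\nabla U(x)$, the minimizer is unique.
\end{lemma}

\begin{proof}
Take $\xi=\nabla U+\nabla\varphi$ and integrate.
\end{proof}

\subsection{Equivariant maps and stresses}

For $x\in\R^3\setminus\{0\}$ put $t=-\log|x|$ and $\theta=x/|x|$. A dot denotes $\partial_t$. We identify the traceless symmetric $3\times3$ matrices with $\R^5$ by an orthonormal basis consisting of invertible matrices; a generic orthonormal basis has this property. Define $Y(\theta)=\theta\otimes\theta-\frac13I\in\R^5$ and the $5\times3$ matrices
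\[
R=Y\otimes\theta,\qquad S=\nabla_{\Sp}Y,\qquad\Gamma=R+S=\nabla(|x|Y),\qquad\Theta=3R+S .
\]
The row of $\Gamma$ corresponding to a basis matrix $A$ is $2A\theta-(A\theta\cdot\theta)\theta$. It vanishes only if $A\theta=0$, so no row of $\Gamma$ vanishes.

Let $z=\theta\cdot\theta'$. From $S_{ijk}=\delta_{ik}\theta_j+\delta_{jk}\theta_i-2\theta_i\theta_j\theta_k$ we find
\begin{equation}\label{prod}
\begin{aligned}
Y(\theta)\cdot Y(\theta')&=z^2-\tfrac13,& R(\theta)\cdot R(\theta')&=z^3-\tfrac13z,\\
R(\theta)\cdot S(\theta')&=2z(1-z^2),& S(\theta)\cdot S(\theta')&=4z^3,\\
\Theta(\theta)\cdot\Gamma(\theta')&=7z-z^3,&\Gamma(\theta)\cdot\Gamma(\theta')&=z^3+\tfrac{11}3z .
\end{aligned}
\end{equation}

Let $a,b,c,\mu$ be smooth functions of $t$, defined for large $t$, which grow at most polynomially together with their first derivatives. Put $v_1=b\,x$ and $v_2=a|x|Y$. We list their gradients and define two fields $\sigma_1,\sigma_2$:
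\begin{equation}\label{fields}
\begin{aligned}
\nabla v_1&=(b-\tfrac13\dot b)I-\dot b\,Y,&\qquad\sigma_1&=(c-\tfrac13\dot c)I+\tfrac12\dot c\,Y,\\
\nabla v_2&=a\Gamma-\dot aR,&\sigma_2&=\mu\Theta-\tfrac12\dot\mu S .
\end{aligned}
\end{equation}
If the components of $W$ are spherical harmonics of degree $j$, then
\[
\operatorname{div}\bigl(\phi(t)W\otimes\theta+\psi(t)\nabla_{\Sp}W\bigr)=|x|^{-1}\bigl(2\phi-\dot\phi-j(j+1)\psi\bigr)W .
\]
Taking $(W,\phi,\psi)=(\theta,c,c-\frac12\dot c)$ and $(Y,3\mu,\mu-\frac12\dot\mu)$ gives $\operatorname{div}\sigma_1=0$ and $\operatorname{div}\sigma_2=0$ for $x\neq0$. All the fields in \eqref{fields} are $O(|\log|x||^C)$. Hence, on a small ball around the origin, $v_i\in W^{1,q}$ and $\sigma_i\in L^q$ for every $q<\infty$, and $\operatorname{div}\sigma_i=0$ in distributions.

For $N\ge3$ let $E\in\R^{N\times3}$ have the rows $3^{-1/2}(\sqrt2\cos\frac{2\pi j}N,\sqrt2\sin\frac{2\pi j}N,1)$, $j=1,\dots,N$. They are unit vectors, and for $s>0$
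\[
E^TE=\tfrac N3I,\qquad F_0(sE)=Ns^p,\qquad DF_0(sE)=ps^{p-1}E .
\]
If $N\ge8$, we also fix $E_*\in\R^{N\times5}$ with $E_*^TE_*=I$ and $E^TE_*=0$. We shall use two configurations:
\begin{align}
U&=Ev_1+E_*v_2,&\Sigma&=E\sigma_1+E_*\sigma_2&&\text{($N$ components)},\label{A}\\
U&=(Ev_1,v_2),&\Sigma&=(E\sigma_1,\sigma_2)&&\text{($N+5$ components)}.\label{B}
\end{align}
In both, $\operatorname{div}\Sigma=0$. Write $Z(t,\theta)=\nabla U$. By \eqref{prod}, the product $\Sigma(t,\theta)\cdot Z(t',\theta')$ is a polynomial in $z$ with coefficients depending on $t,t'$. Therefore $\Sigma\cdot\partial_\theta Z=0$, and $\Sigma\cdot\partial_tZ$ depends only on $t$. Let $f(t)$ be a primitive of the latter. Then
\begin{equation}\label{closed}
\partial_tf=\Sigma\cdot\partial_tZ,\qquad\partial_\theta f=0=\Sigma\cdot\partial_\theta Z .
\end{equation}
We define the affine functions
\[
T_{t,\theta}(\xi)=f(t)+\Sigma(t,\theta)\cdot(\xi-Z(t,\theta)).
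\]

If $n>3$, all these objects are extended independently of $x_4,\dots,x_n$, and gradients, stresses and $E$ are completed by zero columns. It suffices to construct the examples on a small ball $B_r$, because $U\mapsto r^{-1}U(r\,\cdot)$ preserves minimality when $G=G(\xi)$.

\begin{lemma}\label{L5}
In configuration \eqref{A}, suppose that $\dot b,\dot c>0$ and that $\ddot b/\dot b\to0$ and $\ddot c/\dot c\to0$ as $t\to\infty$. Let $a=\Lambda\dot b$ and $\mu=\dot c$, with a constant $\Lambda\ge N$. Then for all large $t,t'$,
\begin{align*}
\Sigma(t,\theta)\cdot\bigl(Z(t',\theta)-Z(t',\theta')\bigr)&\ge\Lambda\,\dot c(t)\,\dot b(t')\,|\theta-\theta'|^2,\\
|\Sigma(t,\theta)-\Sigma(t,\theta')|&\le C_N\,\dot c(t)\,|\theta-\theta'|,
\end{align*}
where $C_N$ depends only on $N$.
\end{lemma}

\begin{proof}
The second inequality is clear from \eqref{fields}. By \eqref{prod}, the left side of the first equals
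\[
\dot c(t)\dot b(t')(1-z)\Bigl[-\tfrac N6(1+z)+\Lambda\bigl(6-z-z^2+o(1)\bigr)\Bigr],
\]
where $o(1)$ collects the terms containing $\dot a/a$ or $\dot\mu/\mu$ and is uniform in $z$. For large $t,t'$ the bracket is at least $2\Lambda$, and $2(1-z)=|\theta-\theta'|^2$.
\end{proof}

\subsection{Slow profiles}\label{slow}

Here $p>2$, and $\omega$ is as in Theorem \ref{T2}.

\begin{lemma}\label{L6}
There is a smooth decreasing $\rho:[0,\infty)\to(0,1]$ such that, with $\varepsilon=\rho^{(p-2)/2}$,
\[
\rho(b)\le\exp(-b),\qquad\varepsilon(b)^{1/2}\le\omega(b^2),\qquad|(\rho^q)^{(j)}|\le C_{j,q,\kappa}\,\rho^{q-\kappa}
\]
for all $j\in\mathbb N$, $q\in\R$ and $\kappa\in(0,1)$.
\end{lemma}

\begin{proof}
Let $\phi(y)=\exp(-1/y)$ for $y>0$ and $\phi(y)=0$ otherwise. Then $|\phi^{(j)}|\le C_{j,\kappa}\phi^{1-\kappa}$. Put
\[
\rho(b)=\sum_{i\ge1}w_i\,\phi(i-b),\qquad w_i=\exp(-2i)\min\{1,\omega(i^2)^{4/(p-2)}\}.
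\]
Only the terms with $i>b$ contribute, which gives the first two bounds. Since $\sum w_i\le1$, H\"older's inequality gives the third for $q=1$. The chain rule gives it for all $q$.
\end{proof}

Set $\delta=\exp(-1/\rho)$, and let $b(t)$ solve
\begin{equation}\label{ode}
\dot b=\delta(b),\qquad b(0)=1 .
\end{equation}
As $\delta$ is continuous and $0<\delta\le1$, we have $b(t)\le1+t$ and $b(t)\to\infty$. We may thus use $b$ in place of $t$ as a coordinate.

A smooth function of $(b,\theta)$, defined for large $b$, is called \emph{negligible} if it and each of its derivatives is $O(\rho^q)$ for every $q$. It is called \emph{moderate} if each of them is $O(\rho^{-q})$ for some $q$. We write $\simeq$ for equality up to a negligible function. The function $\delta$ is negligible, powers of $b$ and $\rho$ are moderate, and a moderate function times a negligible one is negligible. In particular $\partial_t=\delta\,\partial_b$ maps moderate functions to negligible ones. If $g$ is negligible, so is $\int_b^\infty g$, because $\int_b^\infty\rho^{q+1}\le\rho(b)^q$ for $q\geq0$.

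For $\xi\in\R^{N\times n}$ put $s(\xi)=E\cdot\xi/N$. When $s(\xi)$ is large, define $\hat b(\xi)$ by
\[
\hat b-\tfrac13\delta(\hat b)=s(\xi).
\]
This is a smooth function whose derivatives of positive order are bounded. By \eqref{fields}, it takes the value $b$ on the matrix formed by the first $N$ rows of $Z(b,\theta)$, in both configurations.

Fix a smooth $\chi_1:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a large parameter $s_0$ let
\[
\chi(\xi)=\bigl(1-\chi_1(s(\xi)-s_0)\bigr)\,\chi_1(|\xi-s(\xi)E|).
\]
The derivatives of $\chi$ are bounded independently of $s_0$. On its support, $\hat b\ge s_0$ and all rows of $\xi$ have length at least $1$, so $D^2F_0\ge2\,\mathrm{Id}$ there. Moreover, for large $s_0$,
\begin{equation}\label{decay}
\varepsilon(\hat b(\xi))^{1/2}\le\omega(|\xi|+5)\qquad\text{on }\operatorname{supp}\chi .
\end{equation}

\section{The proof of Theorem \ref{T2}}

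Let $N=m-1\ge8$. We write matrices in $\R^{m\times n}$ as $(\xi,\eta)$, with $\xi\in\R^{N\times n}$ and $\eta\in\R^n$. We use configuration \eqref{A}, with $b$ given by \eqref{ode} and
\[
c=pb^{p-1},\qquad a=\Lambda\dot b,\qquad\mu=\dot c .
\]
Lemma \ref{L5} applies, since $\ddot b/\dot b=\delta'$ and $\ddot c/\dot c=\delta'+(p-2)\delta/b$. We shall fix $\Lambda=\Lambda(n,N,p)$ and then take $s_0$ large. Finally we restrict to $t$ so large that Lemma \ref{L5} holds and $\chi=1$ near $Z(t,\theta)$.

\emph{Step 1: convex densities depending on a direction.}
We have $Z\simeq bE$ and $\Sigma\simeq pb^{p-1}E$, so $\partial_bf\simeq Npb^{p-1}$. Choose the additive constant in $f$ so that $f\simeq Nb^p$. Near $bE$ the function $F_0$ is smooth, with derivatives of polynomial growth. Therefore
\[
g=f-F_0(Z),\qquad\ell=\Sigma-DF_0(Z)
\]
are negligible. Define
\[
H(\xi,\theta)=g(\hat b,\theta)+\ell(\hat b,\theta)\cdot\bigl(\xi-Z(\hat b,\theta)\bigr),\qquad\hat b=\hat b(\xi).
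\]
On $\operatorname{supp}\chi\times\Sp$, the function $H$ and all its derivatives are $O(\rho(\hat b)^q)$ for every $q$. By \eqref{closed}, $\partial_bg=\ell\cdot\partial_bZ$. Hence at $\xi=Z(b,\theta)$ we have $H=g$ and $D_\xi H=\ell$. In other words, $T_{t,\theta}$ is the tangent plane of $F_0+\chi H(\cdot,\theta)$ at $Z(t,\theta)$.

For large $s_0$, the function $\frac12F_0+\chi H(\cdot,\theta')$ has nonnegative Hessian everywhere, for every $\theta'$. We apply \eqref{V} to the remaining half of $F_0$. The rows of $Z'=Z(t,\theta')$ have length at least $b/2$, and $p>2$. So there is $c_0=c_0(n,p)>0$ such that
\[
F_0(\xi)+\chi(\xi)H(\xi,\theta')\ge T_{t,\theta'}(\xi)+c_0b^{p-2}|\xi-Z'|^2\qquad\text{for all }\xi,
\]
where $b=b(t)$. On the other hand,
\[
T_{t,\theta'}(\xi)-T_{t,\theta}(\xi)=\bigl(\Sigma(t,\theta')-\Sigma(t,\theta)\bigr)\cdot(\xi-Z')+\Sigma(t,\theta)\cdot\bigl(Z(t,\theta)-Z'\bigr).
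\]
By Lemma \ref{L5}, the difference $F_0+\chi H(\cdot,\theta')-T_{t,\theta}$ is thus at least
\[
c_0b^{p-2}|\xi-Z'|^2-C_N\dot c\,|\theta-\theta'|\,|\xi-Z'|+\Lambda\dot c\dot b\,|\theta-\theta'|^2 .
\]
Since $\dot c=p(p-1)b^{p-2}\dot b$, this quadratic form is positive definite once we fix $\Lambda>\max\{N,\,p(p-1)C_N^2/(4c_0)\}$. We conclude that
\begin{equation}\label{key}
F_0(\xi)+\chi(\xi)H(\xi,\theta')\ge T_{t,\theta}(\xi)\qquad\text{for all }\xi,\theta,\theta',
\end{equation}
with equality exactly when $\theta'=\theta$ and $\xi=Z(t,\theta)$.

\emph{Step 2: the last component supplies the direction.}
Let $\bar\eta=(\eta_1,\eta_2,\eta_3)$ and $\theta_\eta=\bar\eta/|\bar\eta|$; if $\bar\eta=0$, let $\theta_\eta$ be any unit vector. Fix a smooth $\psi:\R\to[0,1]$, supported in $[\frac14,4]$ and equal to $1$ on $[\frac12,2]$. With $\rho=\rho(\hat b(\xi))$, define
\begin{align*}
Q(\xi,\eta)&=(\tfrac p2-1)\rho^p-\tfrac p2\rho^{p-2}|\bar\eta|^2,\\
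G(\xi,\eta)&=\chi(\xi)\,\chi_1(|\eta|)\,\bigl[Q(\xi,\eta)+\psi(|\bar\eta|/\rho)H(\xi,\theta_\eta)\bigr].
\end{align*}
The function $G$ is smooth. On its support, $Q$ and all its derivatives are $O(\varepsilon(\hat b))$, by Lemma \ref{L6} and $\rho^{p-2}=\varepsilon^2$. Differentiating $\psi(|\bar\eta|/\rho)$ or $\theta_\eta$ produces only powers of $1/\rho$, and these are absorbed by $H$. By \eqref{decay},
\[
|D^jG(\xi,\eta)|\le C_j\,\varepsilon(s_0)^{1/2}\,\omega(|(\xi,\eta)|)\qquad\text{for all }j\ge0,
\]
with $C_j$ independent of $s_0$. For large $s_0$ these are the required bounds.

We claim that
\begin{equation}\label{well}
|\eta|^p+G(\xi,\eta)\ge\chi(\xi)H(\xi,\theta_\eta),
\end{equation}
and that, where $\chi=1$, equality holds exactly when $\eta=(\rho\theta_\eta,0)$. As $|\eta|^p\ge\chi|\eta|^p$, it suffices to study, for $\xi\in\operatorname{supp}\chi$, the quantity
\[
|\eta|^p+\chi_1(|\eta|)(Q+\psi H)-H .
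\]
If $|\eta|\ge1$, it is at least $\frac12$ for large $s_0$. If $|\eta|\le1$, it equals
\[
(|\eta|^p-|\bar\eta|^p)+\rho^pW(|\bar\eta|/\rho)-(1-\psi)H,\qquad W(y)=y^p-\tfrac p2y^2+\tfrac p2-1 .
\]
Since $p>2$, the function $W$ is nonnegative on $[0,\infty)$, vanishes only at $1$, and has a positive lower bound outside $[\frac12,2]$. As $H=o(\rho^p)$, the claim follows.

\emph{Step 3: minimality.}
Let $w$ be a radial function on a small ball of $\R^3$ with $\nabla w=\rho(b(t))\theta$, and put $u=(U,w)$. By \eqref{key} and \eqref{well},
\[
F_0(\xi)+|\eta|^p+G(\xi,\eta)\ge T_{t,\theta}(\xi),
\]
with equality exactly at $(\xi,\eta)=\nabla u(x)$. Lemma \ref{L4}, applied with the field $(\Sigma,0)$, shows that $u$ is the unique minimizer for its boundary values. Finally, $|\nabla u|\ge b(t)/2\to\infty$ as $x\to0$. \qed

\section{The proof of Theorem \ref{T3}}

Let $N=m-5\ge3$. We now write matrices as $(\xi,\eta)\in\R^{N\times n}\times\R^{5\times n}$.

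\emph{Step 1: a convex density for the map $|x|Y$.}
Such a density was found in \cite{SY}. We construct one with the properties we need. By \eqref{prod}, $|\Gamma(\theta)-\Gamma(\theta')|\ge|\theta-\theta'|$, so $\mathcal M=\Gamma(\Sp)$ is an embedded sphere. The function
\[
h_0(\eta)=\max_{\theta'\in\Sp}\bigl(\Theta(\theta')-\tfrac12\Gamma(\theta')\bigr)\cdot\eta
\]
is convex and Lipschitz. For $\eta=\Gamma(\theta)$ the quantity to be maximized is $\frac{31}6z-\frac32z^3$, whose derivative on $[-1,1]$ is at least $\frac23$. So the maximum is attained only at $\theta'=\theta$, and it is nondegenerate. By the implicit function theorem, $h_0$ is smooth near $\mathcal M$, and $Dh_0(\Gamma)=\Theta-\frac12\Gamma$.

Choose a tubular neighbourhood of $\mathcal M$ in which $h_0$ is smooth and no row of $\eta$ vanishes. For $\eta$ in it, let $\Gamma(\pi(\eta))$ be the nearest point of $\mathcal M$. Let $\zeta$ be a smooth function, compactly supported in this neighbourhood and equal to $1$ near $\mathcal M$. If $h_r$ is the mollification of $h_0$ at scale $r$, then $\zeta(h_0-h_r)\to0$ in $C^2$ as $r\to0$. Hence, for small $r$, the function
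\[
h=\tfrac14|\eta|^2+h_r+\zeta(h_0-h_r)-\mathrm{const}
\]
is smooth (for this gluing compare \cite{Gh}) and, with a suitable constant, satisfies
\begin{equation}\label{h}
h(\Gamma)=0,\quad Dh(\Gamma)=\Theta,\quad D^2h\ge\tfrac14\mathrm{Id},\quad|D^jh(\eta)|\le C(1+|\eta|)^{2-j}\ \ (j\le2).
\end{equation}

\emph{Step 2: matching the stress.}
We use configuration \eqref{B}, with $b$ given by \eqref{ode} and
\[
a=\rho(b),\qquad\mu=\varepsilon(b)\rho(b),\qquad c=pb^{p-1}-\tfrac6N\mu\,\rho'(b).
\]
Then $Z\simeq(bE,\rho\Gamma)$ and $\Sigma\simeq(cE,\mu\Theta)$. Since $\Theta\cdot\Gamma=6$, we have $\partial_bf\simeq Nc+6\mu\rho'=Npb^{p-1}$. We normalize $f$ so that $f\simeq Nb^p$.

In functions of $(\xi,\eta)$, it is understood that $\rho$ and $\varepsilon$ are evaluated at $\hat b(\xi)$. Let
\[
F_1(\xi,\eta)=F_0(\xi)+\varepsilon\rho^2h(\eta/\rho).
\]
At the point $Z(b,\theta)$ we have $\hat b=b$, $D\hat b\simeq E/N$ and $\eta/\rho\simeq\Gamma$. By \eqref{h},
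\[
F_1(Z)\simeq Nb^p,\qquad D_\xi F_1(Z)\simeq\bigl(pb^{p-1}-\tfrac6N\mu\rho'\bigr)E,\qquad D_\eta F_1(Z)\simeq\mu\Theta .
\]
Therefore $g=f-F_1(Z)$ and $\ell=\Sigma-DF_1(Z)$ are negligible. Define
\begin{align*}
H(\xi,\eta)&=g+\ell\cdot\bigl((\xi,\eta)-Z\bigr),\quad\text{with $g,\ell,Z$ evaluated at }\bigl(\hat b(\xi),\pi(\eta/\rho)\bigr),\\
K(\xi,\eta)&=\varepsilon\rho^2\,(h-\varepsilon\zeta F_0)(\eta/\rho)+\zeta(\eta/\rho)H(\xi,\eta),\\
G&=X^2K,\qquad X(\xi,\eta)=\chi(\xi)\prod_{\alpha=1}^5\chi_1(|\eta^\alpha|).
\end{align*}
The function $G$ is smooth, because $\zeta F_0$ is. Since $\varepsilon^2\rho^2F_0(\eta/\rho)=F_0(\eta)$, the density $F=F_0(\xi)+F_0(\eta)+G$ equals $F_1+H$ near $Z(t,\theta)$ for large $t$.

By \eqref{prod}, $R(\theta)$ is normal to $\mathcal M$ at $\Gamma(\theta)$. Hence $\pi(\nabla v_2/\rho)=\theta$, and the map $(\hat b,\pi(\eta/\rho))$ sends $Z(b,\theta)$ to $(b,\theta)$. By \eqref{closed}, $\partial_bg=\ell\cdot\partial_bZ$ and $\partial_\theta g=\ell\cdot\partial_\theta Z$. It follows that $DH(Z)=\ell$, and so
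\begin{equation}\label{stress}
DF(Z)=\Sigma\qquad\text{for large }t.
\end{equation}

\emph{Step 3: smallness and convexity.}
By \eqref{h}, the function $\rho^2h(\eta/\rho)$ is bounded, together with its derivatives of order at most two in $(\log\rho,\eta)$, for $\rho\le1$ and $|\eta|\le5$. The same holds with $\zeta F_0$ in place of $h$. All derivatives of $\zeta(\eta/\rho)H$ are $O(\rho^q)$ for every $q$. By Lemma \ref{L6}, for large $s_0$ we have on $\operatorname{supp}X$
\[
|K|+|DK|+|D^2K|\le C\varepsilon^{3/4},\qquad D^2_\eta K\ge\tfrac18\varepsilon\,\mathrm{Id},
\]
with $C$ independent of $s_0$. Together with \eqref{decay}, this gives the required bounds on $G$.

Fix a point of $\operatorname{supp}X$ and a direction $y\in\R^{m\times n}$. Split $y=y_1+y_2$, where $y_1$ consists of the rows corresponding to those $\eta^\alpha$ with $|\eta^\alpha|<1$. Locally, $X$ does not depend on these rows. In all the other rows $D^2F_0\ge2\,\mathrm{Id}$. Thus
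\[
D^2(\tfrac12F_0+G)[y,y]\ge\tfrac18X^2\varepsilon|y_1|^2-CX\varepsilon^{3/4}|y_1||y_2|+(1-C\varepsilon^{3/4})|y_2|^2 .
\]
For large $s_0$ this is nonnegative, because $\varepsilon^{3/2}=o(\varepsilon)$. Outside $\operatorname{supp}X$ we have $G=0$. So $\frac12F_0+G$ is convex, and $F$ is strictly convex. By \eqref{stress} and Lemma \ref{L4}, $U$ is a minimizer, and $|\nabla U|\ge b(t)/2\to\infty$. \qed

\section{The proof of Theorem \ref{T4}}

\subsection{The regularity estimate}

All balls are small and centred in a fixed compact set, and the constants do not depend on the ball.

\emph{Step 1: a Morrey estimate.}
By H.1 and Young's inequality, for every $\tau>0$,
\[
|G(x,y,\xi)-G(x,0,0)|\le\tau F_0(\xi)+C_\tau(1+|y|^p).
\]
Let $\mathcal I(r)=(F_0(\nabla u))_r$, and replace all components of $u$ in $B_r$ by $p$-harmonic functions. Minimality and Poincar\'e's inequality give
\[
\mathcal D\le(2\tau+C_\tau r^p)\mathcal I(r)+C_\tau(1+|(u)_r|^p).
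\]
For $0<\sigma\le\frac12$, Lemma \ref{L1}, \eqref{D} and Poincar\'e's inequality give
\[
\mathcal I(\sigma r)\le C\mathcal I(r)+C\sigma^{-n}\mathcal D,\qquad|(u)_{\sigma r}|^p\le C|(u)_r|^p+C\sigma^{-n}r^p\mathcal I(r).
\]
Put $\Psi(r)=\mathcal I(r)+A(1+|(u)_r|^p)$. Given $\sigma$, choose $\tau$ small and then $A\ge1$ large. For all small $r$ we obtain $\Psi(\sigma r)\le C_*\Psi(r)$, where $C_*$ depends only on $n,m,p$. Taking $\sigma$ with $C_*\le\sigma^{-\nu/2}$ and iterating, we find
\begin{equation}\label{morrey}
1+\mathcal I(r)\le Cr^{-\nu/2}.
\end{equation}
By Morrey's lemma, $u$ is continuous, and so it is locally bounded.

\emph{Step 2: the excess of one component.}
Let $\lambda=2\gamma/p\in(0,2)$, so that $p(1-\lambda)=\beta\frac{2-p}{2-\beta}$. For $z,w\in\R^n$ and $\tau>0$,
\begin{equation}\label{young}
|z-w|^\beta\le\tau|V(z)-V(w)|^2+C_\tau(1+|V(w)|)^{2-2\lambda}.
\end{equation}
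Indeed, let $d=|z-w|>0$, and suppose that $d^\beta$ exceeds the first term on the right. By \eqref{V}, $(|w|+d)^{p-2}d^{2-\beta}\le C_\tau$. If $|w|\le\max\{1,d\}$, then $d$ and $|w|$ are bounded in terms of $\tau$. Otherwise $d\le C_\tau|w|^{(2-p)/(2-\beta)}$. In both cases \eqref{young} holds.

Now replace only the component $u^\alpha$ by the $p$-harmonic function $h$, which is bounded by the maximum principle. Define $P_r$, $e(r)$ and $\mathcal D$ for this component, and let $M(r)=1+|V(P_r)|$. By minimality, H.1, and the inequalities of H\"older and Poincar\'e,
\[
\mathcal D\le C\fint_{B_r}\bigl(|\nabla u^\alpha-P_r|^\beta+|\nabla h-P_r|^\beta\bigr)+Cr^\nu(1+\mathcal I(r)).
\]
Since $M^2\le2(1+\mathcal I)$, estimate \eqref{morrey} bounds the last term by $CM^{-2}\le CM^{2-2\lambda}$. By \eqref{young}, Lemma \ref{L2} and \eqref{D},
\[
e(\vartheta r)\le\tfrac12e(r)+CM(r)^{1-\lambda},\qquad|M(\vartheta r)-M(r)|\le Ce(r).
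\]
Fix a small $r_0$, and apply Lemma \ref{L3} starting from each radius in $[\vartheta r_0,r_0]$. We obtain
\begin{equation}\label{excess}
e(r)\le CM(r)^{1-\lambda}\qquad\text{for }r\le r_0 .
\end{equation}

\emph{Step 3: conclusion.}
Let $y=|V(\nabla u^\alpha)|$ and $y_0=|V(P_r)|$, so that $y^\lambda=|\nabla u^\alpha|^\gamma$. If $y_0\le1$, then \eqref{excess} bounds the mean of $y^\lambda$ on $B_r$. If $y_0>1$, we use
\[
|y^\lambda-y_0^\lambda|\le Cy_0^{\lambda-1}|y-y_0|+C\mathbf 1_{\{\lambda>1\}}|y-y_0|^\lambda .
\]
By \eqref{excess} and $\lambda<2$, the right side has bounded mean. Thus $|\nabla u^\alpha|^\gamma\in BMO_{loc}$.

By the John--Nirenberg inequality, on each compact set $\exp(\kappa|\nabla u|^\gamma)$ is integrable for some $\kappa>0$. Splitting the integral at the level $\kappa|\nabla u|^\gamma=2n|\log r|$ gives $(|\nabla u|)_r\le C|\log r|^{1/\gamma}$. Poincar\'e's inequality, summed over dyadic balls, gives the modulus of continuity in (i).

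\subsection{Optimality}

We use configuration \eqref{A} with $N=m$ and
\[
b=t^{1/\gamma},\qquad c=b^{p-1}(p+Kt^{-2}),\qquad a=N\dot b,\qquad\mu=\dot c,
\]
where $K\in\R$ is to be chosen. Lemma \ref{L5} applies. Let $k=p/\gamma-2$, so that $t^k=b^p/t^2$.

\emph{Step 1: the choice of $K$.}
Put $\bar b=b-\frac13\dot b$ and $\bar c=c-\frac13\dot c$. By \eqref{fields}, $Z=\bar bE+Z^\perp$ and $\Sigma=\bar cE+\Sigma^\perp$, where $Z^\perp$ and $\Sigma^\perp$ are orthogonal to $E$ and
\[
Z^\perp=\frac bt\bigl(Z_0(\theta)+O(t^{-1})\bigr),\qquad\Sigma^\perp=\frac{b^{p-1}}t\bigl(\Sigma_0(\theta)+O(t^{-1})\bigr).
\]
These are finite sums of powers of $t$, so the expansions may be differentiated. Neither $Z$ nor $\Sigma_0$ depends on $K$, and the same is true of the constants $C_1,C_2,C_3$ below. The terms of first order cancel in
\[
\bar c-p\bar b^{p-1}=b^{p-1}\bigl((K+C_1)t^{-2}+O(t^{-3})\bigr).
\]
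Consequently
\[
\partial_t(f-N\bar b^p)=N(\bar c-p\bar b^{p-1})\partial_t\bar b+\Sigma^\perp\cdot\partial_tZ^\perp=\Bigl(\frac{NK}\gamma+C_2\Bigr)t^{k-1}+O(t^{k-2}).
\]
Since $Z^\perp$ is orthogonal to $DF_0(\bar bE)$, we also have $0\le F_0(Z)-N\bar b^p\le C_3t^k$.

Choose $K$ so that $NK/\gamma+C_2=k(C_3+1)$. For every value of $k$, including $k=0$, the additive constant in $f$ can then be chosen so that $f-N\bar b^p=(C_3+1+o(1))t^k$. Hence, for $t\ge t_0$ with $t_0$ large,
\begin{equation}\label{jets}
0\le f-F_0(Z)\le Cb^p/t^2,\qquad|\Sigma-DF_0(Z)|\le Cb^{p-1}/t .
\end{equation}

\emph{Step 2: the density.}
We have $\partial_tZ=\dot b(E+o(1))$ and $\partial_t\Sigma=\dot c(E+o(1))$. So, for $t_0$ large, $\partial_t\Sigma(t_1,\theta)\cdot\partial_tZ(t_2,\theta)>0$ whenever $t_1,t_2\ge t_0$. By \eqref{closed} and Lemma \ref{L5}, for $t,t'\ge t_0$,
\begin{align*}
f(t')-T_{t,\theta}(Z(t',\theta'))={}&\int_t^{t'}\!\!\int_t^{t_2}\partial_t\Sigma(t_1,\theta)\cdot\partial_tZ(t_2,\theta)\,dt_1\,dt_2\\
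&+\Sigma(t,\theta)\cdot\bigl(Z(t',\theta)-Z(t',\theta')\bigr)\ \ge\ 0 .
\end{align*}
Define
\[
G=\sup_{t\ge t_0,\ \theta\in\Sp}(T_{t,\theta}-F_0)_+ .
\]
Then $F=F_0+G=\max\{F_0,\sup T_{t,\theta}\}$ is convex and lies above each $T_{t,\theta}$. By the last inequality and \eqref{jets}, $F(Z(t,\theta))=f(t)$.

\emph{Step 3: H\"older continuity of $G$.}
The function $\phi=T_{t,\theta}-F_0$ is concave, and $-D^2\phi\approx b^{p-2}\mathrm{Id}$ on $\{|\xi-Z|\le b/4\}$. By \eqref{jets}, $\phi(Z)\ge0$, while $\phi<0$ on the sphere $|\xi-Z|=Ab/t$ if first $A$ and then $t_0$ are large. By concavity, $\phi_+$ vanishes outside this sphere. It is bounded by $Cb^p/t^2$ and has Lipschitz constant at most $Cb^{p-1}/t$. Interpolating,
\[
|\phi_+(\xi_1)-\phi_+(\xi_2)|\le Cb^{p-\beta}t^{\beta-2}|\xi_1-\xi_2|^\beta=C|\xi_1-\xi_2|^\beta .
\]
Since $\phi_+(0)=0$, the supremum $G$ is finite and satisfies the same bound. By Lemma \ref{L4}, $U$ is a minimizer. Finally $U(0)=0$, $|U(x)|\ge|x|\,b$ for $x\in\R^3$, and $|\nabla U|\ge b/2$. This proves (ii). \qed

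\section{Proof of Theorem \ref{T1}}

Part (ii) follows from Theorem \ref{T3} with $\omega=1$. Indeed, that function $G$ is bounded and Lipschitz, so it satisfies H.1 for every $\beta$, with $q_1=q_2=0$. It satisfies H.2 because $D^2G$ is bounded and $p>2$.

For part (i), put $G_P(\xi)=G(\xi)-G(P)-DG(P)\cdot(\xi-P)$, and let $\tau_0$ be as in Lemma \ref{L2}. We claim that there is $L_0$ such that
\begin{equation}\label{taylor}
|G_P(\xi)|\le\tau_0|V(\xi)-V(P)|^2\qquad\text{if }|\xi|+|P|\ge L_0 .
\end{equation}

Suppose first that $|\xi-P|\ge|P|/2$. By homogeneity and compactness, $|V(\xi)-V(P)|^2\ge C^{-1}(|\xi|+|P|)^p$. On the other hand, integrating H.2 gives $G_P(\xi)=o((|\xi|+|P|)^p)$.

Suppose next that $|\xi-P|<|P|/2$. If $G$ has compact support, then $G_P(\xi)=0$ for large $|P|$. In general, H.2 gives $|G_P(\xi)|\le o(1)|P|^{p-2}|\xi-P|^2$ as $|P|\to\infty$. If $p\le2$ or $m=1$, then \eqref{V} gives
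\[
|V(\xi)-V(P)|^2\approx\sum_\alpha(|P^\alpha|+|\xi^\alpha-P^\alpha|)^{p-2}|\xi^\alpha-P^\alpha|^2\ge C^{-1}|P|^{p-2}|\xi-P|^2 .
\]
This proves \eqref{taylor}. Note also that $G_P(\xi)$ is bounded for $|\xi|+|P|\le L_0$.

Replace all components of $u$ in $B_r$ by $p$-harmonic functions. Since $\nabla u-\nabla h$ has mean zero, minimality gives
\[
\mathcal D\le\fint_{B_r}G_{P_r}(\nabla h)-G_{P_r}(\nabla u).
\]
Write $e_k$ and $P_k$ for the quantities at radius $\vartheta^kr_0$. By \eqref{taylor} and Lemma \ref{L2},
\[
e_{k+1}\le\tfrac12e_k+C\,\mathbf 1_{\{|P_k|\le L_0\}} .
\]
In particular $e_k\le C$. Given $k$, let $j\le k$ be the last index with $|P_j|\le L_0$, or $j=0$ if there is none. From the index $j+1$ up to $k$, the numbers $e_i$ decay geometrically. By \eqref{D},
\[
|V(P_k)|\le|V(P_j)|+C\sum_{i=j}^{k-1}e_i\le C,
\]
uniformly in $k$ and for centres in a compact set. By the Lebesgue differentiation theorem, $\nabla u$ is locally bounded. \qed

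\begin{thebibliography}{99}

\bibitem{CE} M. Chipot, L. C. Evans, \emph{Linearisation at infinity and Lipschitz estimates for certain problems in the calculus of variations}, Proc. Roy. Soc. Edinburgh Sect. A 102 (1986), 291--303.

\bibitem{CFLM} G. Cupini, M. Focardi, F. Leonetti, E. Mascolo, \emph{On the H\"older continuity for a class of vectorial problems}, Adv. Nonlinear Anal. 9 (2020), 1008--1025.

\bibitem{DSV} L. Diening, B. Stroffolini, A. Verde, \emph{Everywhere regularity of functionals with $\varphi$-growth}, Manuscripta Math. 129 (2009), 449--481.

\bibitem{DK} G. Dolzmann, J. Kristensen, \emph{Higher integrability of minimizing Young measures}, Calc. Var. Partial Differential Equations 22 (2005), 283--301.

\bibitem{DKZ} G. Dolzmann, J. Kristensen, K. Zhang, \emph{BMO and uniform estimates for multi-well problems}, Manuscripta Math. 140 (2013), 83--114.

\bibitem{Gh} M. Ghomi, \emph{The problem of optimal smoothing for convex functions}, Proc. Amer. Math. Soc. 130 (2002), 2255--2259.

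\bibitem{GM} M. Giaquinta, G. Modica, \emph{Remarks on the regularity of the minimizers of certain degenerate functionals}, Manuscripta Math. 57 (1986), 55--99.

\bibitem{G1} T. Granucci, \emph{On the local everywhere H\"older continuity for weak solutions of a class of not convex vectorial problems of the Calculus of Variations}, arXiv:2302.02387.

\bibitem{G2} T. Granucci, \emph{Not convex densities and everywhere H\"older continuity}, arXiv:2211.12859.

\bibitem{HLN} W. Hao, S. Leonardi, J. Ne\v cas, \emph{An example of irregular solution to a nonlinear Euler--Lagrange elliptic system with real analytic coefficients}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 23 (1996), 57--67.

\bibitem{MS} C. Mooney, O. Savin, \emph{Some singular minimizers in low dimensions in the calculus of variations}, Arch. Ration. Mech. Anal. 221 (2016), 1--22.

\bibitem{St} A. Strong, \emph{Sharp regularity results for variational integrals asymptotic to the $p$-Dirichlet integral}, arXiv:2611.14442.

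\bibitem{SY} V. \v Sver\'ak, X. Yan, \emph{A singular minimizer of a smooth strongly convex functional in three dimensions}, Calc. Var. Partial Differential Equations 10 (2000), 213--221.

\end{thebibliography}

\end{document}
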